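# Membership Queries for Sparse Graphical Models from Truncated Samples: A Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Desai, Nagarajan and Panageas estimate a $d$-dimensional Gaussian whose precision matrix has $s$ nonzero entries, to Frobenius error $\varepsilon$, from $\tilde O(s/\varepsilon^2)$ truncated samples. Their estimator has unlimited use of a membership oracle for the truncation set. We determine how many oracle queries are needed, up to a factor $O(\log^2 d)$, for well-conditioned models and constant survival probability. The answer depends on the number $n$ of samples.

- **(i)** If $n\le s\,e^{c/\varepsilon^2}$, every estimator needs $\Omega(s/\varepsilon^2)$ queries. This is attained, up to a logarithm, with $\tilde O(s/\varepsilon^2)$ samples.
- **(ii)** If $n\ge s\log d\cdot e^{C/\varepsilon^2}$, the number of queries needed falls to $\tilde\Theta(\min\{s/\varepsilon^2,\,k/\varepsilon^4\})$. Here $k$ is the smaller of $\sqrt s$ and the maximum number of nonzero entries in a row. No number of samples reduces it further.

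For bounded-degree graphs at fixed accuracy, the number of queries thus drops from linear to polylogarithmic in $d$. The lower bounds hold for adaptive queries and a known graph. The upper bounds use nonadaptive queries and do not know the graph.

## 1 Introduction

In truncated estimation, draws from an unknown distribution $P$ are recorded only when they land in a set $S$. For an arbitrary set $S$, an estimator uses two resources.

- **Truncated samples.** These are independent draws from $P$ conditioned on $S$. Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ18] learn a general Gaussian from $\tilde O(d^2/\varepsilon^2)$ of them. Bhattacharyya, Desai, Nagarajan and Panageas [BDNP20, Theorem 1.1] reduce this to $\tilde O(s/\varepsilon^2)$ when the precision matrix has $s$ nonzero entries. Up to logarithms, that many samples are needed even without truncation.

- **Membership queries.** These ask whether a chosen point lies in $S$. Without them, estimation is impossible already in one dimension [DGTZ18]. The estimator of [BDNP20] is defined through an integral over $S$, and its queries are not counted.

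Samples are existing records, whereas a query runs the selection mechanism on a new input. It is therefore natural to ask how far the number of queries can be reduced, and whether sparsity or additional samples help. To our knowledge, no lower bound growing with the dimension was known, and no estimator for arbitrary $S$ used fewer queries than the model has parameters.

**Statement of the results.** Fix $\alpha\in(0,1)$ and $\kappa\ge2$. The positive constants $c,C,\varepsilon_0$ depend only on these two numbers. Suppose $2d\le s\le d\Delta$ and $\Delta\le d$.

Let $\mathcal G$ be the class of Gaussians $\mathcal N(\mu,\Theta^{-1})$ on $\mathbb R^d$ such that $\kappa^{-1}I\preceq\Theta\preceq\kappa I$ and $\Theta$ has at most $s$ nonzero entries, at most $\Delta$ in each row. Taking $\Delta=d$ removes the restriction on rows. Put

$$k=\min\{\Delta,\sqrt s\},\qquad \operatorname{dist}(P,P')=\|\Theta-\Theta'\|_F+\|\mu-\mu'\|_2 .$$

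For small errors, this distance is within constant factors of the error used in [BDNP20]. An *$(n,q,\varepsilon)$-estimator* uses $n$ samples and $q$ queries, and has error at most $\varepsilon$ with probability $99\%$ whenever $P\in\mathcal G$ and $P(S)\ge\alpha$.

Our first theorem gives two lower bounds.

**Theorem 1.1 (Lower bounds).** *Let $\varepsilon\le\varepsilon_0$, and suppose that an $(n,q,\varepsilon)$-estimator exists.*

*(i) If $n\le s\,e^{c/\varepsilon^2}$, then $q\ge c\,s/\varepsilon^2$.*

*(ii) For every $n$, we have $q\ge c\min\{s/\varepsilon^2,\;k/\varepsilon^4\}$.*

*Both bounds hold even if the mean is zero and the graph is known.*

Our second theorem shows that both bounds are tight up to logarithms, and that the exponent $1/\varepsilon^2$ in the sample threshold has the correct order.

**Theorem 1.2 (Matching upper bounds).** *Let $\varepsilon\le\varepsilon_0$. There are $(n,q,\varepsilon)$-estimators with*

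*(i) $n,q\le Cs\log d/\varepsilon^2$;*

*(ii) $n\le s\log d\cdot e^{C/\varepsilon^2}$ and $q\le Ck\log^2 d/\varepsilon^4$.*

*Their queries depend on the samples but not on earlier answers.*

Up to $O(\log^2d)$ factors, the optimal number of queries is as follows.

| Model | $Cs\log d/\varepsilon^2\le n\le s\,e^{c/\varepsilon^2}$ | $n\ge s\log d\cdot e^{C/\varepsilon^2}$ |
|---|---|---|
| Bounded degree | $d/\varepsilon^2$ | $\min\{d/\varepsilon^2,\ 1/\varepsilon^4\}$ |
| $s$ nonzero entries | $s/\varepsilon^2$ | $\min\{s/\varepsilon^2,\ \sqrt s/\varepsilon^4\}$ |
| Dense | $d^2/\varepsilon^2$ | $\min\{d^2/\varepsilon^2,\ d/\varepsilon^4\}$ |

For fixed $\varepsilon$, the guarantee of [BDNP20] is therefore attainable on $\mathcal G$ with $O(s\log d)$ samples and $\tilde O(\sqrt s)$ queries, and $\sqrt s$ is optimal. For $\varepsilon=o(1/\sqrt{\log d})$, no polynomial number of samples brings the number of queries below order $s/\varepsilon^2$. These results are information-theoretic: we do not claim that our estimators run in polynomial time.

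**Our techniques.** For the lower bounds, we let $S$ contain each point $x$ with a prescribed probability $f(x)$, an idea from [DGTZ18]. We choose $f$ to cancel the dependence of the samples on the parameters.

For Theorem 1.1(i), the cancellation fails only in a tail of probability $e^{-\Omega(1/\varepsilon^2)}$. For Theorem 1.1(ii), it is exact, because $\mathcal N(0,I)$ is a randomized truncation of $\mathcal N(0,(I-A)^{-1})$ for *every* positive semidefinite $A$ of small trace. Sparse matrices of this kind can hide order $\min\{s,k/\varepsilon^2\}$ bits at accuracy $\varepsilon$. In both constructions a query reveals $O(\varepsilon^2)$ information in total, wherever it is placed.

The main work is Theorem 1.2(ii). We discard every model under which some test region contains too many samples. Any $e^{O(1/\varepsilon^2)}$ of the remaining densities then have a pointwise minimum of constant mass. We show that a family of sparse Gaussians with this property has an $\varepsilon$-net of size $\exp(\tilde O(k/\varepsilon^2))$. The oracle is used only to choose a point of this net.

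To bound the net, we first control operator norms and then condition on part of the randomness to obtain a linear Gaussian process. Talagrand [Tal92] uses these two steps in his minoration for Gaussian chaos. His conclusion is not available here, since we control the log-likelihood ratios from one side only. Indeed, Theorem 1.1(ii) rules out a dimension-free bound for dense models.

**Other related works.** The algorithm of [DGTZ18] makes $\tilde O(d^2/\varepsilon^2)$ queries for constant $\alpha$. Karatapanis, Kontonis and Tzamos [KKT25] obtain query complexity polynomial in $1/\alpha$, a dependence we do not study. Another line of work removes the oracle by restricting $S$, for example to sets of bounded Gaussian surface area [KTZ19] or to halfspaces [LSSW26]. Statistical query lower bounds for unknown sets appear in [DKPZ24].

Inverse-logarithmic rates governed by Gaussian tails also arise under realizable contamination [MVBWS24, VPHK26]. There, every point survives with probability bounded below, so no oracle is needed. Short lists of accurate candidates were obtained for mean estimation with added outliers in [CCKL25].

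Our use of Assouad's method for adaptive queries follows [ACD13]. Our selection step combines noise-contrastive estimation [GH10] with minimum distance estimation [Yat85].

## 2 Preliminaries

**Notation.** Gaussians $P,P',P_0$ have densities $p,p',p_0$, and their parameters $\mu$, $\Theta$ and $\Sigma=\Theta^{-1}$ carry the same marks. We write $\gamma$ for the standard Gaussian measure and its density. Unnumbered constants may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

**Norms.** The operator and Frobenius norms are $\|A\|_2$ and $\|A\|_F$. The submatrix with rows $U$ and columns $V$ is $A[U,V]$, and $A[U,\cdot]$ keeps all columns. For densities, $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This quantity is subadditive over products and is at least $\mathrm{TV}^2$.

**Truncated samples and queries.** We write $P|_S$ for $P$ conditioned on $S$.

**Definition 2.1 (Estimator).** An $(n,q,\varepsilon)$-estimator is a randomized procedure that receives $n$ independent samples from $P|_S$ and learns $\mathbf 1_S(x)$ at no more than $q$ adaptively chosen points $x$. For every $P\in\mathcal G$ and measurable $S$ with $P(S)\ge\alpha$, its output $\hat P$ satisfies $\operatorname{dist}(\hat P,P)\le\varepsilon$ with probability at least $0.99$.

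**Likelihood ratios.** For $P_0,P\in\mathcal G$,

$$\log\frac{p_0}{p}(\mu_0+x)=\tfrac12x^\top A_Px+b_P^\top x+\text{const},\qquad A_P=\Theta-\Theta_0,\quad b_P=\Theta(\mu_0-\mu). \tag{2.1}$$

**Lemma 2.2.** *There is a constant $B\ge1$ such that the following hold for all $P_0,P\in\mathcal G$.*

*(a) Under $P_0$, the mean and the variance of $\log(p_0/p)$ are both $\asymp\operatorname{dist}(P_0,P)^2$.*

*(b) If $\int\min(p_0,p)\ge\alpha/2$, then $\operatorname{dist}(P_0,P)\le B$.*

*(c) If $\operatorname{dist}(P_0,P)\le B$, then $\|g\|_{L^2(P)}\le C\|g\|_{L^2(P_0)}$ for every polynomial $g$ of degree at most two.*

*Proof.* Write $g(\mu_0+x)=\frac12(x^\top Ax-\operatorname{tr}A\Sigma_0)+b^\top x+a$. Under $P_0$ it has mean $a$ and variance $\asymp\|A\|_F^2+\|b\|_2^2$. With (2.1), this gives the variance in (a). Under the hypothesis of (c), expanding $g$ around $P$ instead changes $a$ and $b$ by at most $C(\|A\|_F+\|b\|_2)$. This gives (c).

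Let $\lambda_i\in[\kappa^{-2},\kappa^2]$ be the eigenvalues of $\Sigma_0^{1/2}\Theta\Sigma_0^{1/2}$, and let $u=\mu-\mu_0$. Then

$$\mathrm{KL}(P_0\|P)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)+\tfrac12u^\top\Theta u,$$

$$-\log\int\sqrt{p_0p}=\tfrac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}+\tfrac14u^\top(\Sigma_0+\Sigma)^{-1}u .$$

Both are $\asymp\operatorname{dist}(P_0,P)^2$. This completes (a), and gives (b) since $\min(p_0,p)\le\sqrt{p_0p}$. ∎

## 3 Lower Bounds on the Number of Queries

### 3.1 Randomized Truncation

A *soft instance* is a pair $(P,f)$, where $P\in\mathcal G$, the function $f:\mathbb R^d\to[0,1]$ is continuous almost everywhere, and $\int pf>\alpha$. Its samples have density proportional to $pf$. A query at $x$ returns a fresh $\mathrm{Ber}(f(x))$ bit.

Throughout this section, $\tau=(1-\alpha)/10$ and $\theta=10\varepsilon$. We take $\varepsilon_0$ small enough that $\theta$ is much smaller than $\tau$.

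### 3.2 Useful Lemmas

The first lemma transfers lower bounds from soft instances to actual sets.

**Lemma 3.1.** *Suppose an $(n,q,\varepsilon)$-estimator exists. For every finite family of soft instances, some procedure using $n$ samples and $q$ queries has error at most $\varepsilon$ with probability at least $0.9$ on each instance.*

The second is a form of Assouad's lemma. We write $\sigma^e$ for the sign vector $\sigma$ with coordinate $e$ flipped.

**Lemma 3.2.** *Let $(P_\sigma,f_\sigma)$, for $\sigma\in\{\pm1\}^m$, be soft instances with sample laws $Q_\sigma$. Suppose there are $m$ positions $e$ above the diagonal with $(\Theta_\sigma)_e=-\theta\sigma_e/\sqrt m$. Define*

$$\bar h=\mathbb E_{\sigma,e}\,\mathrm{Hel}^2(Q_\sigma,Q_{\sigma^e}),\qquad \mathcal I=\sup_{x,\sigma}\sum_e\mathrm{KL}\big(\mathrm{Ber}(f_\sigma(x))\,\|\,\mathrm{Ber}(f_{\sigma^e}(x))\big),$$

*where the expectation is over uniform $\sigma$ and $e$. If an $(n,q,\varepsilon)$-estimator exists and $n\bar h\le1/16$, then $q\ge m/(2\mathcal I)$.*

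### 3.3 Proof of Theorem 1.1(i)

**The instances.** Take as many disjoint cliques of size $\lfloor s/d\rfloor\in[2,\Delta]$ as fit in $[d]$. This graph has $m\ge s/16$ edges, and a matrix supported on it and on the diagonal has at most $s$ nonzero entries. For an edge $e=ij$ write $x_e=x_ix_j$, and set

$$Z_\sigma(x)=\frac{\theta}{\sqrt m}\sum_e\sigma_ex_e,\qquad p_\sigma\propto\gamma\,e^{Z_\sigma},\qquad G=\Big\{x:\sum_ex_e^2\le m/\tau\Big\}.$$

Then $\|\Theta_\sigma-I\|_F=\sqrt2\,\theta$, so $P_\sigma\in\mathcal G$. Let $[z]$ denote $z$ clipped to $[-\tau,\tau]$, and define

$$f_\sigma=\mathbf 1_G\cdot\exp(-2\tau-[Z_\sigma]).$$

Markov's inequality gives $\gamma(G)\ge1-\tau$. By Pinsker's inequality and Lemma 2.2(a), $P_\sigma(G)\ge1-2\tau$. Thus $\int p_\sigma f_\sigma\ge e^{-3\tau}(1-2\tau)>\alpha$.

**Information in a query.** Outside $G$, every $f_\sigma$ vanishes. On $G$, $f_\sigma$ takes values in $[e^{-3\tau},e^{-\tau}]$ and is a Lipschitz function of $Z_\sigma$. The divergence for edge $e$ is therefore at most $C\theta^2x_e^2/m$. Summing over $e$ gives $\mathcal I\le C\theta^2$.

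**Information in a sample.** The density of $Q_\sigma$ is proportional to $\gamma u_\sigma^2$, where $u_\sigma=\mathbf 1_G\,e^{(Z_\sigma-[Z_\sigma])/2}$. Taking norms in $L^2(\gamma)$,

$$\|u_\sigma\|^2\ge\gamma(G\cap\{|Z_\sigma|\le\tau\})\ge1-\tau-\theta^2/\tau^2\ge\tfrac14 .$$

Hence $\mathrm{Hel}(Q_\sigma,Q_{\sigma^e})\le2\|u_\sigma-u_{\sigma^e}\|/\|u_\sigma\|\le4\|u_\sigma-u_{\sigma^e}\|$.

The squared derivative of $z\mapsto e^{(z-[z])/2}$ is at most $\psi(z)=e^{|z|}\mathbf 1\{|z|>\tau\}$, which is nondecreasing in $|z|$. So

$$(u_\sigma-u_{\sigma^e})^2\le\mathbf 1_G\,\big(\psi(Z_\sigma)+\psi(Z_{\sigma^e})\big)\,\frac{4\theta^2x_e^2}{m}.$$

Fix $x\in G$. Over uniform $\sigma$, the variable $Z_\sigma(x)$ is sub-Gaussian with variance proxy $\theta^2/\tau$. Hoeffding's inequality and Cauchy–Schwarz give $\mathbb E_\sigma\psi(Z_\sigma(x))\le Ce^{-c/\theta^2}$. Since $\mathbb E_\gamma x_e^2=1$,

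$$\bar h\le C\theta^2e^{-c/\theta^2}/m .$$

Thus $n\bar h\le1/16$ whenever $n\le s\,e^{c/\varepsilon^2}$ with $c$ small enough. Lemma 3.2 gives $q\ge cs/\varepsilon^2$. ∎

### 3.4 Proof of Theorem 1.1(ii)

**The instances.** Put

$$h=\max\{1,\lfloor k/4\rfloor\},\qquad b=\max\{1,\lfloor s/(16k^2)\rfloor\},\qquad r=\min\{bh,\lfloor\tau^2/\theta^2\rfloor\},\qquad m=rh .$$

Then $m\ge c\min\{s,k/\varepsilon^2\}$. Take $b$ disjoint cliques of size $2h\le\Delta$. They fit in $[d]$ because $2\le k\le d$ and $s\le dk$. They account for at most $s/2\le s-d$ off-diagonal entries.

Split each clique into two halves of size $h$. Choose $r$ coordinates from the first halves and call their values $u_1,\dots,u_r$. Let $N(i)$ be the second half of the clique containing $u_i$, and denote the values in second halves by $y_j$. For signs $\sigma_{ij}$, with $i\le r$ and $j\in N(i)$, define

$$z_i=\sqrt{\frac\tau r}\,u_i+\frac{\theta}{\sqrt{\tau h}}\sum_{j\in N(i)}\sigma_{ij}y_j,\qquad x^\top A_\sigma x=\|z\|_2^2,\qquad P_\sigma=\mathcal N\big(0,(I-A_\sigma)^{-1}\big).$$

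The symmetric matrix $A_\sigma$ is positive semidefinite and supported on the cliques. Its trace is $\tau+r\theta^2/\tau\le2\tau$, so $P_\sigma\in\mathcal G$. Its $(u_i,y_j)$ entry is $\theta\sigma_{ij}/\sqrt m$, as Lemma 3.2 requires.

Let $Y_i=h^{-1}\sum_{j\in N(i)}y_j^2$, and set

$$G=\Big\{x:\sum_{i\le r}\big(Y_i^2+Y_iu_i^2+h(Y_i-1)^2\big)\le6r/\tau\Big\},\qquad f_\sigma=\mathbf 1_G\cdot e^{-\tau-\|z\|_2^2/2}.$$

Each summand has mean at most $6$ under $\gamma$, so $\gamma(G)\ge1-\tau$.

**Information in a sample.** We have

$$p_\sigma f_\sigma=e^{-\tau}\det(I-A_\sigma)^{1/2}\,\gamma\,\mathbf 1_G .$$

Its integral is at least $1-4\tau>\alpha$. The sample law is $\gamma|_G$ for every $\sigma$, so $\bar h=0$.

**Information in a query.** It suffices to consider $x\in G$. Flipping $\sigma_{ij}$ changes $z_i$ by $\pm\delta_{ij}$, where

$$\delta_{ij}=\frac{2\theta|y_j|}{\sqrt{\tau h}},\qquad\sum_j\delta_{ij}^2=\frac{4\theta^2Y_i}{\tau}\le C .$$

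The last inequality uses $Y_i^2\le6r/\tau$ and $\theta^2\le\tau^2/r$.

The flip replaces $f=f_\sigma(x)$ by $f'=fe^t$, where $|t|\le\delta_{ij}(|z_i|+\delta_{ij})\le C(1+\|z\|_2)$. Since $f'\le e^{-\tau}$, the Bernoulli divergence is at most

$$\frac{(f-f')^2}{f'(1-f')}\le Cf\,t^2e^{|t|}\le Ce^{-\|z\|_2^2/4}\,\delta_{ij}^2(z_i^2+\delta_{ij}^2).$$

Its sum over $i$ and $j$ is at most

$$Ce^{-\|z\|_2^2/4}\Big(\theta^2\sum_iY_iz_i^2+\theta^4\sum_iY_i^2\Big). \tag{3.1}$$

Here $\theta^4\sum_iY_i^2\le C\theta^4r\le C\theta^2$. Indices with $Y_i\le2$ contribute at most $2\|z\|_2^2$ to $\sum_iY_iz_i^2$. For the other indices, Cauchy–Schwarz and $Y_i^2\le4(Y_i-1)^2$ give

$$Y_iz_i^2\le\frac{2\tau}{r}\,Y_i(u_i^2+hY_i)\le\frac{2\tau}r\big(Y_iu_i^2+4h(Y_i-1)^2\big).$$

By the definition of $G$, they contribute at most $48$.

So (3.1) is at most $C\theta^2(1+\|z\|_2^2)e^{-\|z\|_2^2/4}\le C\theta^2$. Lemma 3.2 gives $q\ge cm/\varepsilon^2$. ∎

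**Remark 3.3.** Some dependence on $d$ remains at bounded degree. The $d$ soft instances with mean zero, $\Theta_i=I-\tau e_ie_i^\top$ and $f_i(x)=e^{-\tau x_i^2/2}$ all have sample law $\gamma$. Given its samples and internal randomness, a procedure has at most $2^q$ possible outputs, each accurate for at most one $i$. Lemma 3.1 therefore gives $2^q\ge0.9d$.

### 3.5 Proof of Lemma 3.1

Partition $\mathbb R^d$ into cubes of side $\eta$. All $o(1)$ terms refer to $\eta\to0$, and are uniform over the finite family. For an instance $(P,f)$, let $\tilde f(x)$ be the value of $f$ at the centre of the cube containing $x$. Let $\pi=o(1)$ be the largest $P$-mass of a cube.

Dominated convergence gives $\int p|\tilde f-f|=o(1)$. At a cost $o(1)$ in probability, we may therefore assume that the samples have density proportional to $p\tilde f$.

The procedure runs the given estimator and answers its queries as follows.

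- A query in the cube of a sample is answered yes.
- A query in a previously queried cube receives the previous answer.
- Any other query is passed to the soft oracle at the centre of its cube.

Compare this with running the estimator on a random set $S$ that includes each cube independently with probability $\tilde f$. The mass $P(S)$ has mean $\int p\tilde f$ and variance at most $\pi$. So $P(S)\ge\alpha$ with probability $1-o(1)$, and the estimator succeeds with probability at least $0.99-o(1)$.

To couple the two experiments, generate the soft samples by rejection. Draw points from $P$, accepting each with probability $\tilde f$, until $n$ are accepted. Use the acceptance bits and the oracle's answers to reveal $S$ one cube at a time. The experiments agree unless two draws share a cube, or a query falls in the cube of a rejected draw.

The expected number of draws is at most $n/\alpha$, so the first event has probability $o(1)$. In the soft experiment the rejected draws are independent of the accepted ones, and hence of the queries. Each cube contains at most $n\pi/\alpha$ rejected draws in expectation. The second event thus has probability at most $qn\pi/\alpha=o(1)$. Taking $\eta$ small proves the lemma. ∎

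### 3.6 Proof of Lemma 3.2

Run the procedure of Lemma 3.1, and guess $\sigma_e$ from the sign of $\hat\Theta_e$. An estimate of error at most $\varepsilon$ gets at most $m\varepsilon^2/\theta^2=m/100$ signs wrong. The expected fraction of wrong signs is therefore at most $0.11$.

Let $\Pi_{\sigma,\sigma'}$ be the law of the transcript when the samples come from $Q_\sigma$ and the answers come from $f_{\sigma'}$. For uniform $\sigma$, the expected fraction of wrong signs is at least $(1-t)/2$, where $t=\mathbb E_{\sigma,e}\mathrm{TV}(\Pi_{\sigma,\sigma},\Pi_{\sigma^e,\sigma^e})$. So $t\ge0.78$.

The chain rule gives $\sum_e\mathrm{KL}(\Pi_{\sigma,\sigma}\|\Pi_{\sigma,\sigma^e})\le q\mathcal I$, because every term is an expectation under the same law $\Pi_{\sigma,\sigma}$. Data processing gives $\mathrm{TV}(\Pi_{\sigma,\sigma^e},\Pi_{\sigma^e,\sigma^e})^2\le n\,\mathrm{Hel}^2(Q_\sigma,Q_{\sigma^e})$. By the triangle, Pinsker and Jensen inequalities,

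$$0.78\le\sqrt{q\mathcal I/(2m)}+\sqrt{n\bar h}.$$

The last term is at most $1/4$, and the lemma follows. ∎

## 4 Estimation with Few Queries

### 4.1 Plausible Models

Let $P^*$ be the true Gaussian, and let $\hat Q$ be the empirical law of $n$ samples from $P^*|_S$. Let $\mathcal Q$ consist of the sets $\{g>0\}$ and $\{g\ge0\}$, where $g$ is a polynomial of degree at most two with at most $2s$ monomials of degree two. For an integer $L\ge2$, define the set of *plausible models*

$$\mathcal K_L=\Big\{P\in\mathcal G:\ \hat Q(E)\le\frac{P(E)}\alpha+\frac1{2L}\ \text{ for every intersection $E$ of at most $L$ sets in }\mathcal Q\Big\}.$$

This set is defined without any queries. Call a family of Gaussians *$L$-overlapping* if every choice of at most $L$ of its members satisfies $\int\min_ip_i\ge\alpha/2$.

### 4.2 Useful Lemmas

We use the following known results, in which the constants are absolute.

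**Lemma 4.1.**

*(a) (VC bounds [DL01, BEHW89].) Over a class of VC dimension $V\ge1$, the empirical frequencies of $n$ independent samples are uniformly within $C\sqrt{V/n}$ of the true probabilities, with probability at least $0.999$. Intersections of at most $L$ sets from the class have VC dimension at most $CVL\log(2L)$.*

*(b) (Carbery–Wright [CW01].) If $P$ is Gaussian and $g\ne0$ has degree at most two, then $P(|g|\le t\|g\|_{L^2(P)})\le C\sqrt t$.*

*(c) (Sudakov's inequality with Gaussian concentration [Ver18].) Let $y$ be standard Gaussian. If $v_1,\dots,v_N$ have norms at most $R$ and pairwise distances at least $\eta$, then $\max_i\langle v_i,y\rangle\ge c\eta\sqrt{\log N}-R\sqrt{2t}$ with probability at least $1-e^{-t}$.*

*(d) (Hanson–Wright [Ver18].) For standard Gaussian $y$, we have $|y^\top Ay-\operatorname{tr}A|\le C(\|A\|_F\sqrt t+\|A\|_2t)$ with probability at least $1-2e^{-t}$.*

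*(e) (Matrix Bernstein [Ver18].) Let $X_i$ be independent centred symmetric $d\times d$ matrices with $\|X_i\|_2\le R$ and $\|\sum_i\mathbb EX_i^2\|_2\le v$. Then $\Pr(\|\sum_iX_i\|_2\ge t)\le2d\exp\big(-t^2/(2v+2Rt/3)\big)$.*

The class $\mathcal Q$ is a union of at most $2d^{4s}$ classes of VC dimension at most $3s$. By Sauer's lemma, its VC dimension is $O(s\log d)$.

### 4.3 Error Analysis

The first lemma describes what the samples alone tell us.

**Lemma 4.2 (Overlap).** *The family $\mathcal K_L$ is always $L$-overlapping. If $n\ge CL^4s\log d$, it contains $P^*$ with probability at least $0.999$.*

The second is the main step. It is a deterministic statement about sparse Gaussians.

**Lemma 4.3 (Overlapping families are small).** *There is a constant $C_1\ge1$ with the following property. If $1/d\le\varepsilon\le1$ and $\mathcal K\subseteq\mathcal G$ is $\exp(C_1/\varepsilon^2)$-overlapping, then $\mathcal K$ contains an $\varepsilon$-net of size at most $\exp(Ck\log^2d/\varepsilon^2)$.*

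The third is the only place where the oracle is used.

**Lemma 4.4 (Selection).** *Let $\varepsilon\le\varepsilon_0$. Suppose we are given $P_0\in\mathcal G$ within distance $B$ of $P^*$, and a family $\mathcal L\subseteq\mathcal G$ with a member within distance $\varepsilon$ of $P^*$. Let $V=\min\{s\log d,\ \log(2|\mathcal L|)\}$. Using $CV/\varepsilon^2$ fresh samples and as many nonadaptive queries, one can find $\hat P$ with $\operatorname{dist}(\hat P,P^*)\le C\varepsilon$, with probability at least $0.998$.*

### 4.4 Proof of Theorem 1.2

It suffices to obtain error $C\varepsilon$ and then rescale $\varepsilon$. If the set of plausible models is empty, the estimator returns an arbitrary answer.

For (i), form $\mathcal K_2$ from $Cs\log d$ samples and pick $P_0\in\mathcal K_2$. By Lemmas 4.2 and 2.2(b), $\operatorname{dist}(P_0,P^*)\le B$ with probability at least $0.999$. Apply Lemma 4.4 with $\mathcal L=\mathcal G$.

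For (ii), if $\varepsilon<1/d$ then $s\le\varepsilon^{-2}$, and (i) suffices. Otherwise take $L=\lceil\exp(C_1/\varepsilon^2)\rceil$ and form $\mathcal K_L$ from $CL^4s\log d$ samples. Pick $P_0\in\mathcal K_L$, let $\mathcal L$ be the net given by Lemma 4.3, and apply Lemma 4.4. This uses $Ck\log^2d/\varepsilon^4$ queries and as many additional samples. These samples fit within the stated budget because $k\log d\le Cs$. ∎

### 4.5 Proof of Lemma 4.2

Given at most $L$ members of $\mathcal K_L$, let $E_i$ be the set on which $i$ is the first index minimizing $p_i$. These sets partition $\mathbb R^d$, and each is an intersection of at most $L$ sets in $\mathcal Q$. Therefore

$$1=\sum_i\hat Q(E_i)\le\frac1\alpha\sum_iP_i(E_i)+\frac12=\frac1\alpha\int\min_ip_i+\frac12 .$$

For the second statement, $P^*|_S(E)\le P^*(E)/\alpha$ for every $E$. By Lemma 4.1(a), the empirical error over the test sets is at most $1/(2L)$ with the stated probability. ∎

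### 4.6 Proof of Lemma 4.3

We bound the size of a separated subfamily at each scale $\rho$. The method is to shrink the subfamily by controlled factors until all its members are close together.

**Covering in operator norm.** The following claim uses the entrywise sampling of [AM07, DZ11].

**Claim 4.5.** *Let $0<\lambda\le1$. Consider the symmetric $d\times d$ matrices with $\|A\|_F\le1$ and at most $2k$ nonzero entries per row. They can be partitioned into at most $\exp\big(Ck\lambda^{-2}\log d\,\log(d/\lambda)\big)$ classes of diameter at most $4\lambda$ in operator norm.*

*Proof.* Delete the entries of magnitude at most $\lambda/(4k)$. By the row-sum bound, this changes $A$ by at most $\lambda/2$ in operator norm.

Let $m=\lceil Ck\lambda^{-2}\log d\rceil$. Independently for each remaining entry $a$ on or above the diagonal, keep it and its mirror image with probability $\pi_a=\min\{1,ma^2\}$, and divide them by $\pi_a$ if kept. Lemma 4.1(e) applies with $R=4k/(m\lambda)$ and $v=2k/m$. So the additional error is at most $\lambda/2$ with probability at least $3/4$.

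The expected number of entries kept is at most $m$. Hence some symmetric matrix with at most $2m$ nonzero entries is within $\lambda$ of $A$. Its entries have magnitude at most $2$. Rounding them towards zero to multiples of $\lambda/d$ costs at most another $\lambda$, and leaves at most $(5d^3/\lambda)^{2m}$ possible matrices. ∎

**Making a set of rows agree.** The next claim is where overlap is used.

**Claim 4.6.** *There is a constant $C_2\ge1$, and for every $\delta\in(0,1)$ a number $K_\delta$ depending only on $\delta,\alpha,\kappa$, such that the following holds.*

*Let $1/d\le\rho\le B$ and $U\subseteq W\subseteq[d]$. Let $\mathcal F\subseteq\mathcal G$ be finite, nonempty, $\exp(K_\delta/\rho^2)$-overlapping, and of diameter at most $\rho$. Suppose that for all $P,P'\in\mathcal F$, each row of $\Theta[U,W]$ has at most $k$ nonzero entries, and*

$$\|(\Theta-\Theta')[U,W^c]\|_F\le\delta\rho .$$

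*Then $\mathcal F$ has a subfamily of size at least $\exp(-K_\delta k\log^2d/\rho^2)\,|\mathcal F|$ in which every pair satisfies*

$$\|(\Theta-\Theta')[U,\cdot]\|_F+\|(\Theta(\mu-\mu'))_U\|_2\le C_2\delta\rho. \tag{4.1}$$

*Proof.* We may assume that $U$ is nonempty. Put $\beta=\alpha/13$ and $\ell=K/\rho^2$. We will choose a small $\zeta\le(2\kappa)^{-1/2}$ and then a large $K$, both depending on $\delta$. Since $\rho\le B$, a large $K$ makes $\ell$ large. All other constants in the proof, apart from $K_\delta$, are independent of $\delta$, $\zeta$ and $K$.

*Step 1: operator norms.* Apply Claim 4.5, with $\lambda=1/(4\sqrt\ell)$, to the matrices $(\Theta-\Theta')[U,U]/\rho$ for one fixed $P'\in\mathcal F$. Let $\mathcal F_0$ be the largest class, and fix $P_0\in\mathcal F_0$. In the notation of (2.1), every $P\in\mathcal F_0$ satisfies

$$\|A_P\|_F\le\rho,\qquad\|b_P\|_2\le\kappa\rho,\qquad\|A_P[U,U]\|_2\le\rho/\sqrt\ell. \tag{4.2}$$

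*Step 2: conditioning.* Let $I_U$ be the coordinate projection onto $U$. Write a draw from $P_0$ as $X=\mu_0+x+\zeta y$, where $y\sim\mathcal N(0,I_U)$ and $x\sim\Gamma:=\mathcal N(0,\Sigma_0-\zeta^2I_U)$ are independent. The covariance of $\Gamma$ lies between $(2\kappa)^{-1}I$ and $\kappa I$. Define

$$v_P(x)=(A_Px+b_P)_U,\qquad w_P(x)=A_P[U,W]\,x_W+(b_P)_U .$$

Let $g_P(x)$ be $\frac12x^\top A_Px+b_P^\top x$ minus its mean under $\Gamma$. Since $\log(p_0/p)$ has nonnegative mean under $P_0$, (2.1) gives

$$\log\frac{p_0}{p}(X)\ \ge\ g_P(x)+\zeta\langle v_P(x),y_U\rangle+\frac{\zeta^2}2\big(y^\top A_Py-\operatorname{tr}A_P[U,U]\big). \tag{4.3}$$

Call $P$ *typical for $x$* if

$$|g_P(x)|\le M\rho,\qquad\|v_P(x)\|_2\le M\rho,\qquad\|v_P(x)-w_P(x)\|_2\le M\delta\rho .$$

The second moments of these three quantities are at most $C\rho^2$, $C\rho^2$ and $C\delta^2\rho^2$. We can therefore fix a constant $M\ge1$ such that each $P\in\mathcal F_0$ is atypical with probability at most $\beta/2$.

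For a nonempty $\mathcal F'\subseteq\mathcal F_0$, say that $x$ *concentrates* $\mathcal F'$ if some closed ball of radius $3M\delta\rho$ contains $w_P(x)$ for at least an $e^{-3\ell}$ fraction of $P\in\mathcal F'$.

*Step 3: a draw $x\sim\Gamma$ concentrates $\mathcal F'$ with probability at least $\beta$.* Suppose not. Draw $P_1,\dots,P_N$ independently and uniformly from $\mathcal F'$, where $N=\lceil e^\ell\rceil$.

With probability at least $1-2\beta$, the point $x$ does not concentrate $\mathcal F'$ and at least half of $\mathcal F'$ is typical for $x$. Fix such an $x$. Except with probability $N^2e^{-3\ell}+e^{-N/8}\le\beta$, the vectors $w_{P_i}(x)$ are pairwise more than $3M\delta\rho$ apart, and at least $N/4$ of the $P_i$ are typical. The vectors $v_{P_i}(x)$ of the typical members then have norms at most $M\rho$ and pairwise distances at least $\delta\rho$.

Now expose $y$. By Lemma 4.1(c), except with probability $\beta$, some typical $P_i$ has

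$$\langle v_{P_i}(x),y_U\rangle\ge c_0\delta\rho\sqrt\ell-C\rho .$$

Apply Lemma 4.1(d) with $t=2\ell$, using (4.2) and a union bound. Except with probability $\beta$, the last term of (4.3) is at least $-C_0\zeta^2\rho\sqrt\ell$ for all $i$. Here $c_0$ and $C_0$ are absolute constants.

Since $\rho\sqrt\ell=\sqrt K$, with probability at least $1-5\beta$ we have

$$\max_i\log\frac{p_0}{p_i}(X)\ge(c_0\delta\zeta-C_0\zeta^2)\sqrt K-C .$$

Choose $\zeta\le c_0\delta/(2C_0)$, and then $K$ so large that the right side exceeds $\log(1/\beta)$. Averaging over $X$ and the $P_i$ gives

$$\mathbb E\int\min(p_0,p_1,\dots,p_N)=\mathbb E\min_{0\le i\le N}\frac{p_i}{p_0}(X)\le6\beta<\frac\alpha2 .$$

This contradicts overlap provided $K_\delta\ge2K$, because $N+1\le e^{2\ell}$.

*Step 4: iteration.* Let $T=\lceil Ck\log d\rceil$. For $t=1,\dots,T$, draw $x_t$ from $\Gamma$ conditioned on concentrating $\mathcal F_{t-1}$ and on $\|x_t\|_2^2\le2\kappa d/\beta$. By Step 3 and Markov's inequality, this event has probability at least $\beta/2$. Let $\mathcal F_t$ consist of the members of $\mathcal F_{t-1}$ captured by a corresponding ball. Then $|\mathcal F_T|\ge e^{-3\ell T}|\mathcal F_0|$, and

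$$\|w_P(x_t)-w_{P'}(x_t)\|_2\le6M\delta\rho\qquad\text{for all }P,P'\in\mathcal F_T\text{ and }t\le T. \tag{4.4}$$

Fix a unit vector $(a,a_0)\in\mathbb R^{d+1}$. By Lemma 4.1(b), there is a constant $c_1>0$ such that $|a^\top x_t+a_0|\le2c_1$ has probability at most $1/16$, conditionally on the past. The probability that this happens for at least $T/2$ values of $t$ is at most $2^T16^{-T/2}=2^{-T}$.

The unit vectors whose part $a$ has at most $2k$ nonzero entries have a net of mesh $c_1(1+2\kappa d/\beta)^{-1/2}$ and size $d^{O(k)}$. Take the constant in $T$ large enough for a union bound over this net. Then some outcome satisfies

$$\sum_{t\le T}(a^\top x_t+a_0)^2\ge\frac{c_1^2T}{2}\big(\|a\|_2^2+a_0^2\big)\qquad\text{for all $2k$-sparse $a$ and all $a_0$}. \tag{4.5}$$

Fix this outcome and let $P,P'\in\mathcal F_T$. Apply (4.5) to each coordinate of the affine map $w_P-w_{P'}$, sum over the coordinates, and use (4.4). This gives

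$$\|(\Theta-\Theta')[U,W]\|_F+\|(b_P-b_{P'})_U\|_2\le C\delta\rho .$$

The columns outside $W$ are controlled by hypothesis. Moreover,

$$\Theta(\mu'-\mu)=b_P-b_{P'}-(\Theta-\Theta')(\mu_0-\mu'),\qquad\|\mu_0-\mu'\|_2\le B .$$

So (4.1) holds with $C_2$ independent of $\delta$. Finally, since $\ell\le Kd^2$, Steps 1 and 4 together shrink the family by a factor at most $\exp(K_\delta k\log^2d/\rho^2)$, for $K_\delta$ large enough. ∎

**Bounding a packing at one scale.** Let $\varepsilon\le\rho\le B$. Let $\mathcal F\subseteq\mathcal K$ be finite and nonempty, with all pairwise distances in $(\rho/4,\rho]$. We show that

$$|\mathcal F|\le\exp(Ck\log^2d/\rho^2). \tag{4.6}$$

For each member, let $H$ be the set of rows of its precision matrix with more than $k$ nonzero entries. If $k=\Delta$ this set is empty, and otherwise $|H|\le s/k=k$. At the cost of a factor $(d+1)^k$, we may assume that $H$ is the same for all members. Let $J=[d]\setminus H$.

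Apply Claim 4.6 with $(U,W)=(J,[d])$ and a small constant $\delta<1/C_2$. Since precision matrices are symmetric, the remaining members satisfy $\|(\Theta-\Theta')[H,J]\|_F\le C_2\delta\rho$. We can therefore apply the claim again, with $(U,W)=(H,H)$ and $C_2\delta$ in place of $\delta$. The overlap hypothesis holds both times if $C_1\ge\max\{K_\delta,K_{C_2\delta}\}$.

Adding the two instances of (4.1), any two remaining members satisfy

$$\operatorname{dist}(P,P')\le\kappa(C_2+C_2^2)\,\delta\rho .$$

Choose $\delta$ so that this is at most $\rho/4$. Then only one member remains, and (4.6) follows.

**Summing over scales.** By Lemma 2.2(b), $\mathcal K$ has diameter at most $B$. Consider a subset of diameter at most $\rho$, and take a maximal set of its points with pairwise distances above $\rho/4$. By (4.6), the subset splits into at most $\exp(Ck\log^2d/\rho^2)$ pieces of diameter at most $\rho/2$.

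Do this for $\rho=B,B/2,\dots$ while $\rho>\varepsilon$, and choose one point from each final piece. The sum of $\rho^{-2}$ over these scales is at most $\frac43\varepsilon^{-2}$, which proves Lemma 4.3. ∎

### 4.7 Proof of Lemma 4.4

**A classification problem.** Let $g=\log(p^*/p_0)$. By Lemma 2.2(a), $\mathbb E_{P^*}g^2\le C$. So for some constant $t$, the set $S'=S\cap\{|g|\le t\}$ has $P^*(S')\ge\alpha/2$. It follows that $P_0(S)\ge e^{-t}\alpha/2$.

Let $N=\lceil CV/\varepsilon^2\rceil$. Query the oracle on $O(N)$ independent draws from $P_0$. With probability at least $0.999$, this yields $N$ samples from $P_0|_S$.

Form $N$ independent pairs $(x_i,\xi_i)$. The label $\xi_i$ is a fair bit, and $x_i$ is drawn from $P^*|_S$ if $\xi_i=1$ and from $P_0|_S$ otherwise. Let $\nu$ be the law of $x_i$, and let $\phi(z)=1/(1+e^{-z})$. Then

$$\Pr(\xi=1\mid x)=\phi(f^*(x)),\qquad f^*=g+\log\frac{P_0(S)}{P^*(S)} .$$

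**The estimator.** Let $\mathcal H=\{\log(p/p_0)+a:P\in\mathcal L,\ a\in\mathbb R\}$. For $f\in\mathcal H$ define

$$D(f)=\sup_{f',f''\in\mathcal H}\Big|\frac1N\sum_i\big(\phi(f(x_i))-\xi_i\big)\mathbf 1\{f'(x_i)>f''(x_i)\}\Big| .$$

Choose $\hat f\in\mathcal H$ minimizing $D$ to within $\varepsilon$, and output the corresponding $\hat P$.

**Uniform convergence.** The sets $\{f>0,\ f'>f''\}$ and $\{\xi=1,\ f'>f''\}$ form a class of VC dimension $O(V)$. The bound $O(s\log d)$ follows from the bound for $\mathcal Q$. The bound $O(\log(2|\mathcal L|))$ holds because these sets cut out at most $2|\mathcal L|^3(j+1)^2$ subsets of any $j$ points.

We have $\phi(f)=\int_0^1\mathbf 1\{f>\phi^{-1}(u)\}\,du$, and $\mathcal H$ is closed under adding constants. So by Lemma 4.1(a), with probability at least $0.999$, every average in the definition of $D$ is within $\varepsilon$ of its mean $\mathbb E_\nu[(\phi(f)-\phi(f^*))\mathbf 1\{f'>f''\}]$.

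Since $\mathcal L$ has a member within $\varepsilon$ of $P^*$, Lemma 2.2(a) gives $f_1\in\mathcal H$ with $\|f_1-f^*\|_{L^2(P^*)}\le C\varepsilon$. By Lemma 2.2(c) the same bound holds under $P_0$, and hence under $\nu\le C(P^*+P_0)$. Thus $D(f_1)\le C\varepsilon$, and so $D(\hat f)\le C\varepsilon$. The test sets $\{\hat f>f_1\}$ and $\{f_1>\hat f\}$ now give $\mathbb E_\nu|\phi(\hat f)-\phi(f_1)|\le C\varepsilon$. Therefore

$$\mathbb E_\nu|\phi(\hat f)-\phi(f^*)|\le C\varepsilon. \tag{4.7}$$

**Bounding the parameter error.** By Lemma 2.2(a), $\|\hat f-f^*\|_{L^2(P^*)}\ge c\operatorname{dist}(\hat P,P^*)$. By Lemma 4.1(b), it follows that $|\hat f-f^*|\ge c\operatorname{dist}(\hat P,P^*)$ on a subset of $S'$ of $P^*$-mass at least $\alpha/4$.

On $S'$ we have $|f^*|\le C$ and $\nu\ge P^*/2$. The left side of (4.7) is therefore at least $c\min\{1,\operatorname{dist}(\hat P,P^*)\}$. For $\varepsilon\le\varepsilon_0$ this gives $\operatorname{dist}(\hat P,P^*)\le C\varepsilon$. ∎

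## 5 Conclusion

The oracle cost of the guarantee in [BDNP20] has two regimes. With at most $s\,e^{c/\varepsilon^2}$ samples, each nonzero entry of the precision matrix costs order $1/\varepsilon^2$ queries. With at least $s\log d\cdot e^{C/\varepsilon^2}$ samples, the cost is that of finding sparse directions in which truncation has reduced the variance without leaving a trace in the samples.

The logarithmic factors and the constant in the exponent of the threshold remain open. We also do not know whether Theorem 1.2(ii) holds without a bound on the condition number, or whether it can be achieved in polynomial time.
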